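\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}{\mathtt{g_1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TV}{TV}

\title{The Smoothed Augmentation Radius of $n$-fold Integer Programs with Bounded Bricks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmentation algorithms for $n$-fold integer programming improve a feasible solution by steps of bounded $\ell_1$-norm. With $r$ linking equations and coefficients of size $\Delta$, steps of norm $\Delta^{\Omega(r)}$ can be necessary, even for binary variables. Altmanová, Knop, and Koutecký found in experiments that far shorter steps already lead to the optimum.

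We prove a theorem of this kind in a smoothed model. Take any program whose bricks have dimension and $\ell_1$-norm at most $D$, and whose linking columns have Euclidean norm at most $\Delta$. Keep its local constraints, and perturb the linking coefficients, the costs and the linking right-hand side by independent noise of relative size $\sigma$. Suppose that $\Delta$ exceeds a fixed polynomial in $r$, $D$, $1/\sigma$ and $1/\delta$. Then, with probability $1-\delta$, \emph{every} non-optimal feasible solution has an augmenting step of norm $\mathrm{poly}(r,D,1/\sigma,1/\delta)\cdot\log(N\Delta)$, where $N$ is the number of bricks. Local search with this radius is therefore exact.

We also determine the order of the least sufficient radius. For fixed $D$, noise levels and failure probability, a right-hand side well inside the feasible range, $\Delta\ge C\sqrt r$ and $Cr\log\Delta\le N\le\Delta^r$, it is $\Theta(r\log\Delta)$, whichever program was perturbed. This is the logarithm of the worst-case value.
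\end{abstract}

\section{Introduction}
We study integer linear programs whose constraint matrix has the block form
\[
A=\begin{pmatrix}T_1&T_2&\cdots&T_N\\ E_1&&&\\ &E_2&&\\ &&\ddots&\\ &&&E_N\end{pmatrix},
\qquad T_i\in\Z^{r\times t},\quad E_i\in\Z^{s\times t}.
\]
These are the (generalized) \emph{$N$-fold integer programs}. The variables fall into $N$ \emph{bricks} $x^1,\dots,x^N\in\Z^t$. Collecting the local constraints of brick $i$ in the set $X_i=\{x\in\Z^t\mid E_ix=b^i,\ l^i\le x\le u^i\}$, we write the program as
\begin{equation}\label{P}
\min\Big\{wx\ \Big|\ \sum_{i=1}^NT_ix^i=b,\ \ x^i\in X_i\text{ for all }i\Big\}.\tag{P}
\end{equation}

The algorithm of Hemmecke, Onn, and Romanchuk~\cite{HOR} and many of its successors solve \eqref{P} by local search. Let the \emph{augmentation radius} $\rho$ of \eqref{P} be the least integer $g\ge0$ such that every non-optimal feasible $x$ has a feasible $x'$ with $wx'<wx$ and $\|x'-x\|_1\le g$. It is at most $g_1(A)$, the largest $\ell_1$-norm in the Graver basis of $A$, for which the following is known.

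\begin{proposition}[{\cite[Lemma 3]{EHK}}]
If all entries of $A$ are at most $\Delta$ in absolute value, then $g_1(A)\le B(2r\Delta B+1)^r$, where $B=(2s\Delta+1)^s$.
\end{proposition}

The exponential dependence on $r$ is necessary for $\rho$ too, even when $X_i=\{0,1\}$. Let $q=\Delta-1$, $a_0=e_1$, $a_j=e_{j+1}-qe_j$ for $0<j<r$, and $a_r=-qe_r$. Take $q^{r-j}$ bricks with column $a_j$, unit costs and $b=0$. Only the all-zero and all-one vectors are feasible, so $\rho=N$, which lies between $(\Delta-1)^r$ and $\Delta^r$.

Altmanová, Knop, and Koutecký~\cite{AKK} implemented the augmentation algorithm with $g_1(A)$ replaced by a tuning parameter $\gc$. This gives a heuristic, which is exact from every starting point precisely when $\gc\ge\rho$. Their main finding was that values in the hundreds or below led to the optimum, even where the theoretical bound exceeded $10^{11}$. This raises the question of how large $\rho$ is on typical instances.

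\subsection{Our Contributions}
We answer the question in a smoothed model in the spirit of Spielman and Teng~\cite{ST}. An adversary chooses a \emph{base instance}, consisting of
\begin{itemize}
\item nonempty sets $X_i$ as above, and a number $D\ge t$ with $\|x\|_1\le D$ for all $x\in X_i$ and all $i$;
\item matrices $\bar T_i\in\R^{r\times t}$ whose columns have Euclidean norm at most $\Delta$;
\item vectors $\bar w\in[-1,1]^{Nt}$ and $\bar b\in\R^r$.
\end{itemize}
The number and the coefficients of the local equations are unrestricted. Given noise levels $\sigma,\tau\in(0,1]$, the program \eqref{P} is obtained by the following independent choices.
\begin{itemize}
\item An entry of $T_i$ with base value $a$ equals $k\in\Z$ with probability proportional to $\exp(-(k-a)^2/(2\sigma^2\Delta^2))$.
\item Each entry of $w$ is its base value plus a centered Gaussian of variance $\sigma^2$.
\item A point $\beta$ is uniform in the Euclidean ball of radius $\tau N\Delta$ around $\bar b$, and $b$ is the nearest integer vector. (The natural scale of $b$ is $N\Delta$.)
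\end{itemize}
The sets $X_i$ are not perturbed. Let $Z=\sum_iT_i\conv X_i$ be the set of fractionally attainable right-hand sides. We call $b$ \emph{$\varepsilon$-interior} if $Z$ contains the ball of radius $\varepsilon N\Delta$ around $b$.

By a \emph{$\gc$-search} we mean a procedure that, in each iteration, moves to a feasible solution at least as good as the best one within $\ell_1$-distance $\gc$. The outer loop of \cite[Algorithm~2]{AKK} is an example.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\tau/2$ and $\kappa=(2D/(\sigma\varepsilon))^C$, and fix any base instance with $\Delta\ge\kappa\sqrt r$. With probability at least $1-\varepsilon$, either $b$ is not $\varepsilon$-interior or both of the following hold.
\begin{enumerate}
\item[(a)] $\rho\le\kappa\,(r\ln\Delta+\ln N)$. If $\gc$ is at least this bound, then every $\gc$-search reaches an optimum from every feasible start within $\kappa N^2$ iterations.
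\item[(b)] If $\kappa r\ln\Delta\le N\le\Delta^r$, then \eqref{P} is feasible and $\rho\ge\kappa^{-1}r\ln\Delta$.
\end{enumerate}
\end{theorem}

The factor $\kappa$ does not depend on $r$, $N$ or $\Delta$. For fixed $D,\sigma,\varepsilon$, and in the range of part~(b), we thus get $\rho=\Theta(r\log\Delta)$. The interior condition can be dropped from the upper bound at a cost polynomial in $r$.

\begin{corollary}\label{cor:main}
There is an absolute constant $C'$ with the following property. Let $\delta\in(0,1)$ and $\kappa'=(2rD/(\sigma\tau\delta))^{C'}$, and fix any base instance with $\Delta\ge\kappa'$. With probability at least $1-\delta$ we have $\rho\le\kappa'\ln(N\Delta)$, and every $\gc$-search with $\gc\ge\kappa'\ln(N\Delta)$ reaches an optimum from every feasible start within $\kappa'N^2$ iterations.
\end{corollary}

These results bound the length and the number of the steps; they do not give a polynomial-time way to find a step. The perturbed linking blocks are distinct and dense, and $\Delta$ may not be too small. Hence the particular scheduling and string instances of~\cite{AKK}, whose linking blocks are $0/1$ matrices, lie outside the model.

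The main difficulty is that $\rho$ concerns all feasible solutions, including those chosen after the noise is seen. We show that the perturbed program contains many disjoint small sets of bricks, each of which can cheaply absorb any moderate violation of the linking equations. A bad solution may have put all these sets into a useless state. However, resetting a random sample of about $q$ of them, along with a proportional sample of the other bricks, gains an amount proportional to $q$. It causes a violation proportional only to $\sqrt q$, which a small part of the sample can then absorb.

\subsection{Related Work}
Worst-case bounds on Graver elements underlie the $N$-fold algorithms of~\cite{HOR,EHK,KLO}, and Eisenbrand and Weismantel~\cite{EW} proved a related proximity bound for programs with few rows. Running times for such programs have recently improved greatly; see Chen et al.~\cite{CMZ,CLMZ} and the references there. By the example above, no worst-case analysis can reduce the radius to $\Delta^{o(r)}$.

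The closest probabilistic work is on the integrality gap of random binary programs, by Lueker~\cite{Lue82}, Dyer and Frieze~\cite{DF}, Borst, Dadush, Huiberts, and Tiwari~\cite{BDHT}, and Borst, Dadush, and Mikulincer~\cite{BDM}. From it we take the idea of repairing a solution by a subset sum of columns with small reduced cost. Those papers treat specific random ensembles and construct one good solution next to the LP optimum. They do not address local optima elsewhere. Smoothed integer programs were studied by Beier and Vöcking~\cite{BV} and Röglin and Vöcking~\cite{RV}, who relate smoothed to pseudopolynomial complexity; we use their isolation argument. We know of no earlier bound on the augmentation radius in a random or smoothed model.

We need a multidimensional version of Lueker's random subset sum theorem~\cite{Lue98}. The versions in~\cite{Bec,BDM} lose polynomial factors in the dimension, so we prove a suitable one. Its proof combines Lueker's growth process with the overlap-and-isoperimetry method of Lovász and Simonovits~\cite{LS}. Our sampling step is a form of Maurey's empirical method~\cite{Pis}. We also use the rotation argument of Kindler and O'Donnell~\cite{KO} and, as is usual for smoothed linear programs~\cite{ST}, a summation over possible bases.

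\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\TV$ for total variation distance, and $[N]=\{1,\dots,N\}$. For $J\subseteq[N]$, let $T_J$ be the concatenation of the $T_i$ with $i\in J$, and let $T=T_{[N]}$. If $x,x'\in\prod_i\conv X_i$ differ only in the bricks of $J$, then
\begin{equation}\label{eq:move}
\|T(x-x')\|\le2D\sqrt{|J|}\,\|T_J\|.
\end{equation}
The \emph{data} of brick $i$ is the pair $(T_i,w^i)$. Throughout,
\[
\Lambda=\frac{2D}{\sigma\varepsilon}\ge4,\qquad L=\lceil4\ln(N\Delta^r)\rceil\ge r,\qquad Y=\frac{64D^2}{\varepsilon^2\Delta}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C$, which is chosen last. We may therefore assume that $\Delta/\sqrt r$ exceeds any given quantity of the form $\Lambda^{O(1)}$.

\subsection{Prices and gaps}
A \emph{price} is a vector $y\in\R^r$. It defines reduced costs $c^i=w^i-T_i^\top y$. Let $F_i(y)$ be the face of $\conv X_i$ minimizing $c^i$, and let $v^i$ be the lexicographically first point of $X_i\cap F_i(y)$. Put
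\[
\gap_i(y)=\min\{c^i(x-v^i)\mid x\in X_i\setminus\{v^i\}\}\in[0,\infty].
\]
The \emph{excess} of $x\in\prod_iX_i$ is $\sum_ic^i(x^i-v^i)$, a sum of nonnegative terms. On feasible solutions it differs from $wx$ by a constant.

\begin{lemma}[Isolation, cf.~\cite{BV,RV}]\label{lem:iso}
For fixed $y$, $i$ and $u\ge0$, $\Pr[\gap_i(y)\le u]\le2D^2u/\sigma$.
\end{lemma}
\begin{proof}
As a function of one coordinate $w^i_k$, the value $\min_{x\in X_i}c^ix$ is concave with integer slopes in $[-D,D]$. So it has at most $2D$ breakpoints. If $c^i(x-v^i)\le u$ and $x_k\ne v^i_k$, then $w^i_k$ is within $u$ of a breakpoint. A union bound gives probability at most $t\cdot2D\cdot2u/(\sigma\sqrt{2\pi})$.
\end{proof}

\subsection{Discrete Gaussians}
A random $z\in\Z^r$ is a \emph{discrete Gaussian with center $\mu$ and widths in $[\ell,S]$} if its probabilities are proportional to $\exp(-\frac12(z-\mu)^\top Q(z-\mu))$, where $Q$ is symmetric with eigenvalues in $[S^{-2},\ell^{-2}]$. The next lemma collects standard consequences of Poisson summation (cf.~\cite{MR}). It applies to every $T_J$ with $\ell=\sigma\Delta$ and $S=\Delta$.

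\begin{lemma}\label{lem:gauss}
Let $\ell\ge\sqrt r$. Let $M$ be an $r\times n$ matrix whose columns are independent discrete Gaussians with widths in $[\ell,S]$ and centers of norm at most $S$. Let $h\in\Z^n\setminus\{0\}$ and $z\in\Z^r$.
\begin{enumerate}
\item[(i)] $\Pr[Mh=z]\le\ell^{-r}$.
\item[(ii)] $\E(\theta^\top Mh)^2\le16S^2\|h\|_1^2$ for every unit vector $\theta$.
\item[(iii)] $\Pr[\|M\|>7S\sqrt u]\le e^{-u}$ for every $u\ge n+r$.
\item[(iv)] If $\gcd(h)=1$, then $\TV(Mh,Mh+z)\le\|h\|_\infty\|z\|/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Poisson summation, the normalizing sum of a column is $(2\pi)^{r/2}(\det Q)^{-1/2}(1+\eta)$, where $|\eta|\le\sum_{k\in\Z^r\setminus\{0\}}e^{-2\pi^2r\|k\|^2}\le1/3$ for every center. This gives (i), after conditioning on all columns except one with $h_k\ne0$. Completing the square, it also shows that a column $a$ with center $\mu$ satisfies
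\[
\E\,e^{\theta^\top(a-\mu)}\le2e^{S^2\|\theta\|^2/2}\qquad(\theta\in\R^r).
\]
Since $1+x^2/2\le\cosh x$, we get $\E(\theta^\top(a-\mu))^2\le5S^2$ for unit $\theta$. Minkowski's inequality yields (ii).

For (iii), let $M'$ be $M$ minus its matrix of centers; the latter has norm at most $S\sqrt n$. For unit vectors $\theta,\theta'$ we have $\Pr[\theta^\top M'\theta'>3S\sqrt u]\le2^ne^{-9u/2}$. The norm of $M'$ is at most twice the maximum of this form over two $\frac14$-nets, of sizes at most $9^r$ and $9^n$. Finally $18^ue^{-9u/2}\le e^{-u}$.

For (iv), write $1$ as a shortest sum of terms $\pm h_k$. The terms can be ordered so that all partial sums lie in $(-\|h\|_\infty,\|h\|_\infty]$, and by minimality these sums are distinct. So some $m\in\Z^n$ has $m^\top h=1$ and $\|m\|_1\le2\|h\|_\infty$. Replacing $M$ by $M+zm^\top$ adds $z$ to $Mh$. An integer shift preserves the normalizing sums, so the two Kullback--Leibler divergences between $M$ and $M+zm^\top$ add up to $\sum_km_k^2\,z^\top Q_kz\le\|m\|^2\|z\|^2/\ell^2$. Apply Pinsker's inequality to the smaller one.
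\end{proof}

\section{Short Steps from Repair Sets}
In this section we define repair sets and regular prices (Definitions~\ref{def:repair} and~\ref{def:regular}), and show that a regular price forces short augmenting steps (Lemma~\ref{lem:step}). The instance is fixed here, as are a price $y$ and an integer $\lambda\ge100D^2$.

\begin{definition}[Repair set]\label{def:repair}
A set $W\subseteq[N]$ is a \emph{repair set of cost $\chi$} if $|W|\le\lambda L$, $\|T_W\|\le\lambda\Delta\sqrt L$, and for every $z\in\Z^r$ with $\|z\|\le\Delta L$ there are $x^i\in X_i$, $i\in W$, with
\[
\sum_{i\in W}T_i(x^i-v^i)=z\qquad\text{and}\qquad\sum_{i\in W}c^i(x^i-v^i)\le\chi.
\]
\end{definition}

Any $n$ disjoint repair sets can jointly produce every $d\in\Z^r$ with $\|d\|\le n\Delta L/2$. Indeed, $d$ is the sum of the vectors $\lfloor kd/n\rfloor-\lfloor(k-1)d/n\rfloor$, $k\in[n]$, each of norm at most $\Delta L/2+\sqrt r\le\Delta L$.

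\begin{definition}[Regular price]\label{def:regular}
The price $y$ is \emph{regular} if the following hold, the last two for every integer $j$ with $\lambda L\le j\le N$.
\begin{enumerate}
\item[(R0)] $\|b-Tv\|\le\lambda\Delta L$.
\item[(R1)] $\|T_i\|\le\lambda\Delta\sqrt L$ for all $i$.
\item[(R2)] At most $j/2$ bricks have gap at most $j/(\lambda N)$.
\item[(R3)] There are at least $j/(\lambda L)$ disjoint repair sets of cost $\lambda Lj/N$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reset and repair]\label{lem:step}
Let $y$ be regular and $N\ge\lambda^{10}L$.
\begin{enumerate}
\item[(i)] For every feasible $x$ there is a feasible $x'$ with $\|x'-x\|_1\le\lambda^{11}L$ that is optimal or satisfies $wx'\le wx-1/N$.
\item[(ii)] There are two distinct feasible solutions of excess at most $\lambda^5L^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $J=\{i\mid x^i\ne v^i\}$ and $j=|J|$. Suppose first that $j\ge\lambda^{10}L$. Form disjoint \emph{groups}: the repair sets that (R3) provides for this $j$, and a singleton for each brick of $J$ outside them. For a group $U$ put $d_U=\sum_{i\in U}T_i(x^i-v^i)$. Then $\sum_Ud_U=b-Tv$. By \eqref{eq:move}, (R1) and Definition~\ref{def:repair},
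\[
\sum_U\|d_U\|^2\le\sum_U\lambda^4\Delta^2L\,|U\cap J|=\lambda^4\Delta^2Lj.
\]
Select each group independently with probability $\theta=\lambda^{10}L/j$, and let $d$ be the sum of $d_U$ over the selected groups. By (R0),
\[
\E\|d\|^2\le\|b-Tv\|^2+\theta\sum_U\|d_U\|^2\le2\lambda^{14}\Delta^2L^2.
\]
Consider four events:
\begin{enumerate}
\item $\|d\|\le3\lambda^7\Delta L$;
\item at most $4\lambda^{10}L$ bricks of $J$ are selected;
\item at least $\lambda^{10}L/4$ selected bricks of $J$ have gap greater than $j/(\lambda N)$;
\item at least $6\lambda^7$ repair sets are selected.
\end{enumerate}
By Markov's inequality, the first two fail with probability at most $2/9$ and $1/4$. The count in the third has mean at least $\lambda^{10}L/2$ by (R2), and variance at most $\lambda L$ times its mean. The count in the fourth is binomial with mean at least $\lambda^9$. By Chebyshev's inequality, each of the last two events fails with probability at most $8/\lambda^9$. So we can fix a selection satisfying all four.

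Reset every selected brick to $v^i$. This subtracts $d$ from $Tx$ and lowers the excess by at least $\lambda^9Lj/(4N)$. The selected repair sets now agree with $v$, and we use $6\lambda^7$ of them to produce $d$. This restores feasibility and raises the excess by at most $6\lambda^8Lj/N$. The resulting $x'$ has $wx'\le wx-1/N$. It differs from $x$ in at most $4\lambda^{10}L+6\lambda^8L\le5\lambda^{10}L$ bricks, so $\|x'-x\|_1\le10D\lambda^{10}L\le\lambda^{11}L$.

In particular, an optimal solution $x^*$ differs from $v$ in fewer than $\lambda^{10}L$ bricks. If $j<\lambda^{10}L$, we can therefore take $x'=x^*$.

(ii) With $j=4\lambda^2L$, (R3) gives $4\lambda$ disjoint repair sets of cost $4\lambda^3L^2/N$. Starting from $v$, use $2\lambda$ of them to produce $b-Tv$. For a second solution, let two more produce $e_1$ and $-e_1$.
\end{proof}

\section{The Optimal Price}
Our candidate for a regular price is the dual optimum of the relaxation with right-hand side $\beta$. We show that it is short and leaves many bricks undecided (Lemma~\ref{lem:busy}). We then show how to treat it as if it had been fixed in advance (Lemma~\ref{lem:transfer}).

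For $u\in Z$ let $V(u)=\min\{wx\mid Tx=u,\ x\in\prod_i\conv X_i\}$. This function is convex and piecewise linear. For every price $y$, the set of minimizers of $V(u)-y^\top u$ is the \emph{cell}
\[
\mathcal C(y)=\sum_iT_iF_i(y).
\]
Almost surely, if $\beta$ is in the interior of $Z$, then $V$ is affine near $\beta$. We denote its gradient there by $y^*$. Then $\beta$ lies in the interior of $\mathcal C(y^*)$.

\begin{lemma}\label{lem:busy}
There is $p\in(0,1)$, depending only on $\Lambda$, with $1/p\le\Lambda^{O(1)}$ and the following property. If $N\ge L/p$, then with probability at least $1-\varepsilon/2$, either $b$ is not $\varepsilon$-interior or all of the following hold:
\begin{enumerate}
\item[(i)] $|wx|\le16ND^2/\varepsilon$ for all $x\in\prod_i\conv X_i$;
\item[(ii)] $y^*$ is defined and $\|y^*\|\le Y$;
\item[(iii)] at least $pN$ bricks have $\gap_i(y^*)\le\sigma$.
\end{enumerate}
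\end{lemma}
\begin{proof}
Since $\E\|w^i\|_\infty\le2D$, Markov's inequality gives (i) except with probability $\varepsilon/8$. If $b$ is $\varepsilon$-interior, then $Z$ contains the ball of radius $\varepsilon N\Delta/2$ around $\beta$. Convexity and (i) give $\|y^*\|\,\varepsilon N\Delta/2\le32ND^2/\varepsilon$, which is (ii).

For (iii), let $p$ be chosen below, and put $n=\lceil pN\rceil\le2pN$ and $\omega=\ln(e/p)$. There are at most $e^{\omega n}$ sets of $n$ bricks. By Lemma~\ref{lem:gauss}(iii) with $u=2D\omega n$, except with probability $e^{-n}\le\varepsilon/8$,
\begin{equation}\label{eq:sub}
\|T_J\|\le10\Delta\sqrt{D\omega n}\qquad\text{whenever }|J|\le n.
\end{equation}
Fix $T$ and $w$ with this property. Call a price \emph{flat} if fewer than $pN$ bricks have gap at most $\sigma$.

Let $\eta=\sigma/(20D^{3/2}\Delta\sqrt\omega)$, let $y$ be flat, and let $\|y'-y\|\le\eta$. By \eqref{eq:sub}, fewer than $n$ bricks satisfy $2D\|T_i^\top(y-y')\|>\sigma$. Every other brick with $\gap_i(y)>\sigma$ has the same unique minimizer under $y$ and $y'$. So there are fewer than $2n$ exceptional bricks. By \eqref{eq:move} and \eqref{eq:sub}, any point of $\mathcal C(y)$ and any point of $\mathcal C(y')$ are at distance at most
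\[
2\cdot2D\sqrt n\cdot10\Delta\sqrt{D\omega n}\le80D^{3/2}\sqrt\omega\,pN\Delta.
\]
Cover the ball $\{\|y\|\le Y\}$ by at most $(5Y/\eta)^r$ sets of diameter at most $\eta$. The cells of the flat prices in one such set lie in a single ball of the radius just computed. Hence $\beta$ lies in the cell of some flat price of norm at most $Y$ with probability at most
\[
\Big(\frac{5Y}{\eta}\cdot\frac{80D^{3/2}\sqrt\omega\,p}{\tau}\Big)^r\le\big(\Lambda^{O(1)}p\ln(e/p)\big)^r.
\]
This is at most $\varepsilon/8$ when $1/p$ is a sufficiently large fixed power of $\Lambda$.
\end{proof}

Almost surely, for all $y$ simultaneously, at most $r$ of the faces $F_i(y)$ are not single points. Otherwise, choose two distinct points of $X_i\cap F_i(y)$ in each of $r+1$ bricks. Some nonzero linear combination $h$ of their differences has $Th=0$, and then $wh=0$. Given $T$, only finitely many such $h$ need to be considered, and each has $wh=0$ with probability zero.

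Let $I^*$ be a set of exactly $r$ bricks containing all those for which $F_i(y^*)$ is not a point. By \eqref{eq:move}, at the price $y^*$,
\begin{equation}\label{eq:res}
\|b-Tv\|\le\sqrt r/2+2D\sqrt r\,\|T_{I^*}\|.
\end{equation}
A plain union bound over $I^*$ would cost a factor of about $N^r$. We avoid it by weighting each choice by the volume of its cells.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\psi\in(0,1]$. For each $r$-element set $I\subseteq[N]$ and each price $y$, let $\mathcal E(I,y)$ be an event determined by $(T,w)$, measurably in $y$. Suppose that for each $I$ there is an event $\mathcal A_I$, determined by the data of $I$, such that $\Pr[\mathcal A_I]\le\psi$ and, outside $\mathcal A_I$,
\[
\Pr[\mathcal E(I,y)\mid\text{data of }I]\le\psi\qquad\text{for every }y.
\]
Then the probability that $y^*$ is defined and $\mathcal E(I^*,y^*)$ occurs is at most $\Lambda^{O(r)}\sqrt\psi$.
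\end{lemma}
\begin{proof}
Let $\mathcal C_I(y)=\sum_{i\in I}T_iF_i(y)$, and let $\mathcal Y_I$ be the set of prices for which it is full-dimensional. These prices are the gradients of the affine pieces of the analogue of $V$ for the bricks of $I$ alone. So $\mathcal Y_I$ is finite and determined by the data of $I$. The sets $\mathcal C_I(y)$, $y\in\mathcal Y_I$, have disjoint interiors and lie in a ball of radius $D\sqrt r\,\|T_I\|$.

The cell $\mathcal C(y^*)$ contains $\beta$ and is a translate of $\mathcal C_{I^*}(y^*)$; in particular $y^*\in\mathcal Y_{I^*}$. Let $\mathcal B$ be the ball from which $\beta$ is drawn. Given $T$ and $w$, the probability in question is at most
\[
\sum_I\ \sum_{y\in\mathcal Y_I}\mathbf 1_{\mathcal E(I,y)}\,\frac{\vol\mathcal C_I(y)}{\vol\mathcal B}.
\]
Put $\zeta_I=\|T_I\|/(\Delta\sqrt r)$. Given the data of $I$, the inner sum has expectation at most $(\psi+\mathbf 1_{\mathcal A_I})(Dr\zeta_I/(\tau N))^r$. There are at most $(eN/r)^r$ sets $I$. By Cauchy--Schwarz, the total expectation is at most
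\[
(eD/\tau)^r\cdot2\sqrt\psi\cdot\max_I\big(\E\,\zeta_I^{2r}\big)^{1/2}.
\]
Lemma~\ref{lem:gauss}(iii) gives $\Pr[\zeta_I^2>49u]\le e^{-ur}$ for $u\ge2D$, so $\E\,\zeta_I^{2r}\le(49(2D+1))^r$.
\end{proof}

\section{Repair Sets at a Fixed Price}
We first prove the subset sum statement that we need (Lemma~\ref{lem:cover}). We then check that the linking blocks remain random after their reduced costs are revealed (Lemma~\ref{lem:post}), and construct the repair sets (Lemma~\ref{lem:fixed}).

\subsection{Subset sums}
Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality~\cite{Bor}: under a Gaussian measure with covariance $\nu^2$ times the identity, the $u$-neighborhood of a set of measure at least $\Phi(\xi)$ has measure at least $\Phi(\xi+u/\nu)$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0$ with the following property. Let $R\ge\ell\ge8\sqrt r$, $L\ge r\ln R$ and $K\ge C_0LR/\ell$. Let $a_1,\dots,a_K\in\Z^r$ be independent random vectors. Suppose that each $a_k$ has the same law as $-a_k$, and that
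\[
\E(\theta^\top a_k)^2\le R^2\ \text{ for all unit }\theta,\qquad\TV(a_k,a_k+z)\le\|z\|/\ell\ \text{ for all }z\in\Z^r.
\]
Then, with probability at least $1-e^{-L}$, every $z\in\Z^r$ with $\|z\|\le LR$ is the sum of a subset of the $a_k$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the centered Gaussian measure on $\R^r$ with covariance $LR^2$ times the identity. For a finite set $B\subseteq\Z^r$, put $\tilde B=B+[-\frac12,\frac12)^r$ and $\xi(B)=\Phi^{-1}(\gamma(\tilde B))$. We have $r\ln L=r\ln(L/r)+r\ln r\le3L$. Hence there are $e^{O(L)}$ targets $z$, the unit cube around each has measure $e^{-O(L)}$, and each satisfies $\xi(\{z\})\ge-C_1\sqrt L$ for an absolute constant $C_1$.

Let $\eta=\ell/(16R\sqrt L)$, and let $a$ be one of the $a_k$. We claim that if $\xi=\xi(B)\in[-C_1\sqrt L,1]$, then
\begin{equation}\label{eq:grow}
\xi(B\cup(B+a))\ge\xi+\Omega(\eta)\qquad\text{with probability at least }1/8.
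\end{equation}
Since $\eta|\xi|=O(1)$, the density $\Phi'$ varies by a bounded factor on $[\xi-\eta,\xi+\eta]$. So, with $m=\eta\,\Phi'(\xi)$, it suffices to show that $\gamma((\tilde B+a)\setminus\tilde B)=\Omega(m)$ with probability at least $1/8$. We will use that a $[0,1]$-valued variable of mean at least $1/4$ is at least $1/8$ with probability at least $1/8$.

Let $f(u)=\Pr[u-a\in\tilde B]=\Pr[u+a\in\tilde B]$ and $U=\{u\mid f(u)\ge1/2\}$. If $\|u-u'\|\le\ell/8$, then the centers of the cubes containing $u$ and $u'$ are within $\ell/8+\sqrt r\le\ell/4$ of each other. Hence $|f(u)-f(u')|\le1/4$.

\emph{Case 1: $\gamma(U)\ge\Phi(\xi-\eta)$.} The $(\ell/8)$-neighborhood of $U$ has measure at least $\Phi(\xi+\eta)$. So its part $G$ outside $\tilde B$ has measure $\Omega(m)$. Each point of $G$ lies in $\tilde B+a$ with probability at least $1/4$. With probability at least $1/8$, the set $\tilde B+a$ therefore covers an eighth of $G$ in measure.

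\emph{Case 2: $\gamma(U)<\Phi(\xi-\eta)$.} Now $\gamma(\tilde B\setminus U)=\Omega(m)$. Moreover $m\ge e^{-O(L)}$, while $\gamma\{\|u\|>C_2LR\}\le e^{-(C_2-1)^2L/2}$. For a large absolute constant $C_2$, the set $G=\{u\in\tilde B\setminus U\mid\|u\|\le C_2LR\}$ thus has measure $\Omega(m)$. For $u\in G$, the logarithm of the ratio of the densities of $\gamma$ at $u+a$ and at $u$ is
\[
-\frac{2u^\top a+\|a\|^2}{2LR^2}.
\]
Its expected absolute value is at most $C_2+1$, so it is at least $-4(C_2+1)$ with probability at least $3/4$. Also $u+a\notin\tilde B$ with probability at least $1/2$. Hence, with probability at least $1/8$, the points with both properties make up an eighth of $G$ in measure. Their translate by $a$ lies in $(\tilde B+a)\setminus\tilde B$ and has measure $\Omega(m)$. This proves \eqref{eq:grow}.

Fix a target $z$. Grow one set from $\{0\}$ using the first half of the $a_k$, and another from $\{z\}$ using the negatives of the second half. In either process $\xi$ never decreases, and $O(\sqrt L/\eta)=O(LR/\ell)$ successes in \eqref{eq:grow} raise it above $1$. By the Chernoff bound, both processes get there except with probability $2e^{-\Omega(K)}$. Both final sets then have measure greater than $1/2$. So they intersect, and $z$ is a subset sum. A union bound over $z$ completes the proof.
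\end{proof}

\subsection{Cheap symmetric moves}
Lemma~\ref{lem:cover} needs symmetric vectors, whereas the base instance is arbitrary. We obtain symmetry by comparing the minimizers under two correlated copies of the cost noise. Fix a price $y$ with $\|y\|\le Y$ and a brick $i$. Write $w^i=\bar w^i+\sigma g$, let $g'$ be a new independent standard Gaussian vector, and put
\[
c(\varphi)=\bar w^i-T_i^\top y+\sigma(g\cos\varphi+g'\sin\varphi).
\]
Let $v(\varphi)$ be the minimizer of $c(\varphi)$ over $X_i$, which is almost surely unique for each $\varphi$. Thus $c(0)=c^i$ and $v(0)=v^i$. The law of $(T_i,c(\varphi_1),c(\varphi_2))$ depends only on $|\varphi_1-\varphi_2|$. Define $\ell_0$ by $\ell_0^{-2}=(\sigma\Delta)^{-2}+2Y^2/\sigma^2$, so that $\Delta/\ell_0\le\Lambda^{O(1)}$.

\begin{lemma}\label{lem:post}
Let $0\le\varphi\le\pi/2$. Conditioned on $c(0)$ and $c(\varphi)$, the columns of $T_i$ are independent discrete Gaussians with widths in $[\ell_0,\Delta]$. If $\|c(0)\|,\|c(\varphi)\|\le H$, their centers have norm at most $3\Delta(1+H+Y\Delta)$.
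\end{lemma}
\begin{proof}
Let $\bar c=(c(0)+c(\varphi))/2$. The difference $c(0)-c(\varphi)$ is independent of $(T_i,\bar c)$. The vector $\bar c$ is $\bar w^i-T_i^\top y$ plus independent Gaussian noise of variance $\nu^2=\sigma^2\cos^2(\varphi/2)\ge\sigma^2/2$ in each coordinate. By Bayes' rule the columns are conditionally independent. Column $k$, with base value $\bar a$, equals $z$ with probability proportional to $e^{-q(z)/2}$, where
\[
q(z)=\frac{\|z-\bar a\|^2}{\sigma^2\Delta^2}+\frac{(\bar w^i_k-\bar c_k-y^\top z)^2}{\nu^2}.
\]
This gives the widths. The center $\mu$ minimizes $q$ over $\R^r$, so
$\|\mu-\bar a\|^2\le\sigma^2\Delta^2q(\bar a)\le2\Delta^2(1+H+Y\Delta)^2$.
\end{proof}

\begin{lemma}\label{lem:fixed}
There is an integer $\lambda$, depending only on $\Lambda$, with $\max\{100D^2,12/p\}\le\lambda\le\Lambda^{O(1)}$ and the following property. Let $N\ge\lambda L$, $\|y\|\le Y$ and $|I|=r$. With probability at least $1-\Delta^{-r}$, either fewer than $pN/2$ bricks outside $I$ have gap at most $\sigma$, or the bricks outside $I$ satisfy (R1), (R2) with $j/4$ in place of $j/2$, and (R3). This event depends only on the data outside $I$.
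\end{lemma}
\begin{proof}
All bricks in this proof lie outside $I$. We take $\lambda$ to be a sufficiently large fixed power of $\lceil\Lambda\rceil$. Let $q_i=\Pr[\gap_i(y)\le\sigma]$. If $\sum_iq_i<pN/4$, the first alternative holds except with probability $e^{-pN/12}\le e^{-L}$. So assume that $\sum_iq_i\ge pN/4$.

By Lemma~\ref{lem:gauss}(iii) with $u=2DL$, a given brick violates (R1) with probability at most $e^{-L}$. By Lemma~\ref{lem:iso}, the expected number of gaps at most $j/(\lambda N)$ is at most $2D^2j/(\sigma\lambda)\le j/8$. So this number exceeds $j/4$ with probability at most $e^{-j/24}\le e^{-L}$. It remains to prove (R3).

\medskip\noindent\emph{Step 1: fresh noise changes many minimizers.}
Condition on $T_i$. Let $x$ be the most likely value of $v(0)$, and let its probability be $1-u$. Since $v(\pi/2)$ is a conditionally independent copy of $v(0)$, the two differ with probability at least $u$.

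If $v(0)=x$ and the gap is at most $\sigma$, then $x$ ceases to be a minimizer after one of the $2t$ shifts of $w^i$ by $\pm2\sigma e_k$. The likelihood ratio of such a shift has second moment $e^4$. By Cauchy--Schwarz, $x$ fails to be a minimizer after a given shift with probability at most $e^2\sqrt u$. Hence
\[
\Pr[\gap_i(y)\le\sigma\mid T_i]\le u+2te^2\sqrt u\le16D\sqrt u.
\]
Averaging over $T_i$ and using Jensen's inequality gives $\Pr[v(0)\ne v(\pi/2)]\ge(q_i/(16D))^2$. The sum of these probabilities over the bricks is at least $2p_1N$, where $p_1=\frac12(p/(64D))^2$.

Call a brick \emph{tame} if $\|\bar w^i-T_i^\top y\|+\sigma\|g\|+\sigma\|g'\|\le H$. By Lemma~\ref{lem:gauss}(ii), the left side has mean at most $\sqrt t(3+4Y\Delta)$. So we can fix $H\le\Lambda^{O(1)}$ such that each brick is tame with probability at least $1-p_1$. The expected number of tame bricks with $v(0)\ne v(\pi/2)$ is then at least $p_1N$.

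\medskip\noindent\emph{Step 2: a small rotation changes proportionally many.}
Fix $j$ with $\lambda L\le j\le N$. Put $n=\lceil N/j\rceil\le2N/j$ and $\varphi=\pi/(2n)\le2j/N$. Call a brick \emph{active} if
\[
v(0)\ne v(\varphi),\qquad\|c(0)\|,\|c(\varphi)\|\le H,\qquad\|c(0)-c(\varphi)\|\le H\varphi.
\]
This is a symmetric condition on the pair $(c(0),c(\varphi))$. For a tame brick with $v(0)\ne v(\pi/2)$, it holds for at least one of the $n$ pairs $(c(k\varphi),c((k+1)\varphi))$, $0\le k<n$. These pairs have the same law. So the expected number of active bricks is at least $p_1N/n\ge p_1j/2$. Except with probability $e^{-p_1j/16}\le e^{-L}$, at least $p_1j/4$ bricks are active.

\medskip\noindent\emph{Step 3: active bricks form repair sets.}
For an active brick $i$, let $h^i$ be $v(\varphi)-v(0)$ divided by the greatest common divisor of its entries, and let $a_i=T_ih^i$. Then $\|h^i\|_1\le2D$. Since $X_i$ is the set of integer points of a convex set, $v^i+h^i\in X_i$. Since $c(\varphi)h^i\le0$, this move is cheap:
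\begin{equation}\label{eq:cheap}
c^ih^i\le(c(0)-c(\varphi))h^i\le2DH\varphi\le4DHj/N.
\end{equation}

Condition on the set of active bricks. The vectors $a_i$ remain independent. Each is symmetric, because exchanging $c(0)$ and $c(\varphi)$ preserves their joint law with $T_i$, preserves activity, and negates $h^i$. Put
\[
S=3\Delta(1+H+Y\Delta),\qquad R=8DS,\qquad\ell=\ell_0/(2D).
\]
By Lemma~\ref{lem:post} and Lemma~\ref{lem:gauss}(ii),(iv), $a_i$ satisfies the two displayed hypotheses of Lemma~\ref{lem:cover} conditionally on each active value of $(c(0),c(\varphi))$. Both hypotheses are preserved by averaging over that value. Also $8\sqrt r\le\ell\le\Delta\le R\le\Delta^2$, so $L\ge r\ln R$.

Let $K=\lceil C_0LR/\ell\rceil$, where we may assume $C_0\ge1$. Then $L\le K\le\Lambda^{O(1)}L$. Take the active bricks in order of their indices and form $\lfloor p_1j/(4K)\rfloor$ disjoint sets of size $K$. For each such set $W$, the following two statements hold except with probability $2e^{-L}$.
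\begin{itemize}
\item Every integer vector of norm at most $\Delta L$ is a subset sum of $(a_i)_{i\in W}$, by Lemma~\ref{lem:cover}.
\item $\|T_W\|\le7S\sqrt{2DK}$, by Lemma~\ref{lem:post} and Lemma~\ref{lem:gauss}(iii).
\end{itemize}
By \eqref{eq:cheap}, any subset of the moves in $W$ costs at most $4DHKj/N$. None of $p_1,H,S,K$ depends on $\lambda$. For large enough $\lambda\le\Lambda^{O(1)}$, we therefore have at least $j/(\lambda L)$ disjoint repair sets of cost $\lambda Lj/N$. The vectors $g'$ served only to exhibit these sets; being a repair set is a property of the data.

Summing over all bricks, all $j$ and all $W$, the failure probability is at most $5N^2e^{-L}\le\Delta^{-r}$.
\end{proof}

\section{The Radius}
We now prove Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Let $p$ and $\lambda$ be as in Lemmas~\ref{lem:busy} and~\ref{lem:fixed}. If $N<\lambda^{10}L$, then any two solutions are at distance at most $2DN\le\lambda^{11}L$. For large $C$, part~(a) is then trivial and part~(b) is vacuous. So assume that $N\ge\lambda^{10}L$.

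\subsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathcal A_I$ be the event $\|T_I\|>7\Delta\sqrt{2DL}$. By Lemma~\ref{lem:gauss}(iii) it has probability at most $e^{-L}\le\Delta^{-r}$. Let $\mathcal E(I,y)$ be the event that $\mathcal A_I$ occurs, or that $\|y\|\le Y$ and the conclusion of Lemma~\ref{lem:fixed} fails. By Lemma~\ref{lem:transfer}, $\mathcal E(I^*,y^*)$ has probability at most $\Lambda^{O(r)}\Delta^{-r/2}\le\varepsilon/4$.

Suppose that this event does not occur, that $b$ is $\varepsilon$-interior, and that (i)--(iii) of Lemma~\ref{lem:busy} hold. At least $pN-r\ge pN/2$ bricks outside $I^*$ have gap at most $\sigma$ at the price $y^*$. So the second alternative of Lemma~\ref{lem:fixed} holds, which gives (R3). It also gives (R2), because $j/4+r\le j/2$. The bound on $\|T_{I^*}\|$ gives (R1) for the bricks of $I^*$, and (R0) by \eqref{eq:res}. Thus $y^*$ is regular.

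By Lemma~\ref{lem:step}(i), $\rho\le\lambda^{11}L\le\kappa(r\ln\Delta+\ln N)$. Moreover, each iteration of a $\gc$-search with $\gc\ge\lambda^{11}L$ reaches an optimum or gains at least $1/N$. By Lemma~\ref{lem:busy}(i), at most $32N^2D^2/\varepsilon+1\le\kappa N^2$ iterations are needed. So far we have excluded events of total probability at most $3\varepsilon/4$.
\end{proof}

\subsection{Lower bound}
The only augmenting step from the second-best solution leads to the best one. We show that this step is long.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $N\le\Delta^r$, we have $L\le9r\ln\Delta$. Put $G=2\lambda^5L^2$ and $k=\alpha L$, where $\alpha\in(0,1)$ is chosen below. For fixed $I$ and $y$, call a nonzero $h\in\Z^{Nt}$ a \emph{candidate} if
\[
\|h\|_1\le k\qquad\text{and}\qquad\sum_{i\notin I,\ h^i\ne0}\gap_i(y)\le G/N.
\]

We first count candidates. Let $c_0=2D^2/\sigma$. Lemma~\ref{lem:iso} implies $\E\,e^{-\nu\gap_i(y)}\le c_0/\nu$ for all $\nu>0$. Take $\nu=kN/G$. The expected number of sets $J\subseteq[N]\setminus I$ with $|J|\le k$ and total gap at most $G/N$ is then at most
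\[
\sum_{0\le m\le k}\frac{N^m}{m!}\,e^k\Big(\frac{c_0G}{kN}\Big)^m
=e^k\sum_{0\le m\le k}\frac{k^m}{m!}\Big(\frac{c_0G}{k^2}\Big)^m
\le\Big(\frac{2e^2c_0\lambda^5}{\alpha^2}\Big)^k.
\]
The bricks of $I\cup J$ have $n\le2DL$ coordinates. They support at most $\binom{2n+\lfloor k\rfloor}{\lfloor k\rfloor}\le(5eD/\alpha)^k$ integer vectors of $\ell_1$-norm at most $k$. So the expected number of candidates is at most $(\Lambda^{O(1)}/\alpha^3)^{\alpha L}$. This is at most $\Delta^{r/4}$ when $1/\alpha$ is a sufficiently large fixed power of $\Lambda$.

Let $\mathcal E(I,y)$ be the event that $\|y\|\le Y$ and some candidate has $Th=0$. Let $\mathcal A_I$ be the event that some nonzero integer $h$ supported on $I$, with $\|h\|_1\le k$, has $Th=0$. We have $\sigma\Delta\ge\ell_0\ge\Delta^{3/4}$. By Lemma~\ref{lem:gauss}(i), $\Pr[\mathcal A_I]\le\Delta^{r/4}(\sigma\Delta)^{-r}\le\Delta^{-r/2}$.

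Now let $\|y\|\le Y$, and condition on the data of $I$ and on all $c^i$ with $i\notin I$. This determines the candidates. By Lemma~\ref{lem:post} with $\varphi=0$ and Lemma~\ref{lem:gauss}(i), a candidate not supported on $I$ satisfies $Th=0$ with probability at most $\ell_0^{-r}$. Averaging over the $c^i$ shows that, outside $\mathcal A_I$,
\[
\Pr[\mathcal E(I,y)\mid\text{data of }I]\le\Delta^{r/4}\ell_0^{-r}\le\Delta^{-r/2}.
\]
By Lemma~\ref{lem:transfer}, $\mathcal E(I^*,y^*)$ has probability at most $\Lambda^{O(r)}\Delta^{-r/4}\le\varepsilon/4$.

Exclude this event and those excluded in part~(a); their total probability is at most $\varepsilon$. Let $b$ be $\varepsilon$-interior, so that $y^*$ is regular. Almost surely all points of $\prod_iX_i$ have distinct objective values. By Lemma~\ref{lem:step}(ii), a best solution $x^*$ and a second-best solution $x'$ exist, and each has excess at most $G/(2N)$.

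Let $h=x^*-x'$, so $Th=0$. In every brick where $h$ is nonzero, one of the two solutions differs from $v$. So the gaps of these bricks sum to at most $G/N$. As $\mathcal E(I^*,y^*)$ does not occur, $h$ is not a candidate, and hence $\|h\|_1>k$. It is the only augmenting step from $x'$, so $\rho>\alpha L\ge\kappa^{-1}r\ln\Delta$.
\end{proof}

\subsection{Arbitrary right-hand sides}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Put $\varepsilon=\delta\tau/(8r)$. For large $C'$ we have $\kappa'\ge r\kappa$, so Theorem~\ref{thm:main} applies and its part~(a) implies the stated bounds. If $b\notin Z$, the program is infeasible and there is nothing to prove.

If $b\in Z$ is not $\varepsilon$-interior, then $\beta$ is within $2\varepsilon N\Delta$ of the boundary of $Z$. Fix $T$. The level sets of the signed distance to this boundary are boundaries of convex sets. Inside the ball $\mathcal B$ from which $\beta$ is drawn, each therefore has area at most that of $\partial\mathcal B$, which is $r\vol(\mathcal B)/(\tau N\Delta)$. By the coarea formula, the event has probability at most $4r\varepsilon/\tau=\delta/2$. The total failure probability is at most $\varepsilon+\delta/2\le\delta$.
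\end{proof}

\begin{remark}
The interior condition can hold with constant $\varepsilon$ while $r$ grows. Let $X_i=\{-1,0,1\}$ and $\bar b=0$, with arbitrary $\bar T$ and $\bar w$. The support function of $Z$ at a unit vector $\theta$ is $\sum_i|\theta^\top T_i|$. Its mean is $\Omega(\sigma N\Delta)$, by Lemma~\ref{lem:gauss}(iv) with $z$ the rounding of $\sigma\Delta\theta/2$. By symmetrization and contraction, its largest deviation from the mean is $O(\Delta\sqrt{Nr})$ in expectation. So if $\tau=2\varepsilon$ is a small constant multiple of $\sigma$, then $b$ is $\varepsilon$-interior with probability $1-O(\sqrt{r/N}/\sigma)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} cannot be proved by bounding the Graver basis of the perturbed matrix. Let $t=1$ and $N>r$, with no local equations. The first $r+1$ columns support a Graver element. By Lemma~\ref{lem:gauss}(i), they support a nonzero integer kernel vector with entries at most $m$ in absolute value with probability at most $(2m+1)^{r+1}(\sigma\Delta)^{-r}$. Thus $g_1(A)=\Omega((\sigma\Delta)^{1/3})$ with probability at least $1-(\sigma\Delta)^{-1/3}$, whereas our bound on $\rho$ is logarithmic in $\Delta$.
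\end{remark}

\section{Outlook}
For perturbed $N$-fold programs with bounded bricks and sufficiently large $\Delta$, a tuning parameter logarithmic in $\Delta$ and $N$ makes the augmentation heuristic exact. Three questions remain.

First, can the dependence on $D$ be replaced by a dependence on the Graver bases of the local blocks? This would cover variables with very large ranges, for which the long steps of~\cite{AKK} are designed.

Second, is there an analogous theorem for $0/1$ linking blocks, or for noise that preserves their zero pattern? The question of Altmanová, Knop, and Koutecký about polynomially short steps for \textsc{Closest String} lies in this regime, and our results do not settle it.

Third, our short steps consist of an easy sampling phase and a repair phase that solves dense subset sum problems in $r$ dimensions. Can a solver exploit this split, and so find augmenting steps faster than by a generic search of the $\ell_1$-ball?

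\end{document}
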